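\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Eb}{\overline{E}}
\newcommand{\Qb}{\overline{Q}}

\begin{document}

\title{Energy and Latency in Wireless Powered Mobile Edge Computing: A Counterexample and a Short Proof for a Modified Scheduler}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Wireless Powered Mobile Edge Computing (WPMEC), devices process their data with energy received over the air and stored in finite batteries.
He \emph{et al.} recently stated an $\mathcal{O}(1/V)$--$\mathcal{O}(V)$ trade-off between energy and backlog for an online scheduler with control parameter $V$.
In this paper, we show that their theorem cannot be proved as stated, because it is false.
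In a stabilizable network with one device, the scheduler is unstable for every $V$ and for arbitrarily large batteries.
We then modify the scheduler and give a short, self-contained proof of a corrected theorem.
We assume bounded i.i.d.\ channels, i.i.d.\ arrivals of finite variance, and a positive stability margin.
When the smallest battery capacity $b$ exceeds a threshold independent of $V$, the modified scheduler has average backlog $\mathcal{O}(1+V)$ and energy gap $\mathcal{O}(1/V+(\log b)/b)$ for all $V>0$.
With capacities of order $V\log V$, it attains bounds of the originally stated form.
\end{abstract}

\section{Introduction}
Wireless Powered Mobile Edge Computing (WPMEC) lets access points (APs) charge wireless devices (WDs) by wireless power transfer (WPT) and execute part of their tasks.
A scheduler for such a network should keep the data queues short while spending little energy.
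Its main obstacle is energy causality: a WD can only spend what its battery holds, so each decision restricts later ones.

The main theorem of He \emph{et al.}~\cite[Theorem~2]{he2026} asserts that their relax-then-adjust (RA) scheduler has energy gap $\mathcal{O}(1/V)$ and average backlog $\mathcal{O}(V)$.
The proof combines a per-slot approximation bound with the drift-plus-penalty theorem~\cite[Theorem~4.8]{neely2010}.
That theorem requires the available actions to depend only on exogenous randomness, whereas here they also depend on the batteries.

In this paper, we look for a simple and complete proof of this trade-off.
No proof of the original statement exists, so we disprove it and prove a corrected one.
Our contributions are the following.
\begin{itemize}
\item We show that RA is unstable for all large $V$ in every network with nonzero traffic and bounded channels.
We also give a stabilizable network in which it is unstable for \emph{every} $V$.
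Hence the statement cannot be repaired by changing constants or restricting $V$.
\item We change the weights in the per-slot problem so that the price of energy grows with the backlog, and we keep nearly empty WDs idle.
The resulting problem is solved exactly in polynomial time.
\item Under the assumptions of Section~\ref{sec:model} and an explicit lower bound on the battery capacities, we derive energy and backlog bounds from one drift inequality and weak duality.
The proof uses no result of~\cite{he2026} or~\cite{neely2010}.
It needs neither a marginal-efficiency condition nor the existence of an optimal stationary policy.
\end{itemize}
The corrected theorem differs from the original claim in three respects besides constants.
It concerns a modified scheduler, it needs sufficiently large batteries, and its energy bound has a term that vanishes only as the batteries grow.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} gives the model and the claim.
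Section~\ref{sec:counter} contains the counterexamples.
Section~\ref{sec:alg} proves the corrected theorem and can be read without them.
Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}
The drift-plus-penalty method, whose summation argument we follow, is developed in~\cite{neely2010}.
It was applied to the present model in~\cite{he2021,he2026}.
For energy harvesting nodes, Sharma \emph{et al.}~\cite{sharma2010} observed that greedy spending loses throughput when the rate is strictly concave in energy.
Our second counterexample uses this effect.

Two works that do handle energy causality are closest to ours.
Huang and Neely~\cite{huang2013} obtained an $\mathcal{O}(1/V)$ utility gap with batteries of size $\mathcal{O}(V)$, using admission control to bound the data queues.
Movahednasab \emph{et al.}~\cite{mova2019} minimized WPT energy without admission control.
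They pointed out that the battery constraint prevents a direct use of drift-plus-penalty, and they coupled backlog and battery level in the Lyapunov function.
Their stored energy may grow with the backlog, and their variant for small batteries drops some data.
Both works assume that rate is at most a constant times power, which fails for the cube-root law of local computing.

We borrow the idea of coupling the two queues from~\cite{mova2019}.
Making the data weight vanish at an empty queue follows Meyn~\cite{meyn2009}.
Exponential Lyapunov functions were used for energy--delay trade-offs in~\cite{neely2007}, and bounding the drift by a dual function appears in~\cite{huang2013,huang2010}.
In contrast to the results above, ours covers finite batteries and the cube-root law without rejecting or dropping data.

\section{System Model and Problem Formulation}\label{sec:model}
\subsection{Network Model}
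We use the model of~\cite{he2026}, with $N$ WDs indexed by $i$, $M$ APs indexed by $j$, and slots of length $\Delta t$.
In slot $t$, the scheduler observes the channel gains $\bm h(t)=(h^D_{ij}(t),h^U_{ij}(t))$ and acts.
Then $A_i(t)\ge0$ bits arrive at WD $i$, with $\E A_i(t)=\lambda_i$.
Throughout, the pairs $(\bm h(t),\bm A(t))$ are i.i.d.\ over slots, the gains are bounded, and the arrivals have finite second moments.
The initial state is deterministic, and all quantities are treated as numbers in fixed units.

An action selects at most one AP for WPT, with power $P^T_j\le P^{T,\max}_j$ and duration $\tau^T_j$, where $\tau^T_j=0$ for the other APs.
For each WD, it selects a CPU frequency $f_i\le f_i^{\max}$, at most one AP for offloading, a power $P^O_i\le P^{O,\max}_i$, and a duration $\tau^O_i\le\Delta t$.
All variables are nonnegative, and the durations at each AP sum to at most $\Delta t$.
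Let $\X$ be this compact set of actions.
It does \emph{not} include energy causality.

\subsection{Energy Harvesting and Computation Model}
If WD $i$ offloads to AP $j$, its offloaded data, total service, spent energy, and harvested energy are
\begin{align*}
D^O_i&=\frac{W\tau^O_i}{v_i}\log_2\Big(1+\frac{P^O_ih^U_{ij}}{\sigma_j^2}\Big),\\
D_i&=f_i\Delta t/\phi_i+D^O_i,\\
E^S_i&=\kappa_if_i^3\Delta t+P^O_i\tau^O_i,\\
E^H_i&=\mu_i\textstyle\sum_{j'}P^T_{j'}\tau^T_{j'}h^D_{ij'},
\end{align*}
and $D^O_i=0$ if it has no AP.
The APs consume
\[
E=\textstyle\sum_jP^T_j\tau^T_j+\sum_i\eta\phi_iD^O_i .
\]
Here $W,v_i,\sigma_j,\phi_i,\kappa_i,\mu_i,\eta$ are positive constants.

Let $Q_i(t)$ be the backlog, $B_i(t)$ the battery level, and $B^-_i(t)=B_i^{\max}-B_i(t)$ the battery deficit.
With $U_i=E^S_i-E^H_i$ and $[y]^+=\max\{y,0\}$, the dynamics are
\begin{align}
Q_i(t+1)&=[Q_i(t)-D_i(t)]^++A_i(t),\label{eq:Q}\\
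B^-_i(t+1)&=[B^-_i(t)+U_i(t)]^+.\label{eq:B}
\end{align}
A policy is \emph{feasible} if its actions lie in $\X$ and satisfy $E^S_i(t)\le B_i(t)$.
Fix a constant $G$ such that, for all WDs, actions, and channels,
\begin{equation}\label{eq:G}
D_i,\ E^S_i,\ E^H_i\le G,\qquad \E A_i^2\le G^2 .
\end{equation}
In particular, $|U_i|\le G$.

We use two elementary facts.
First, for $Q,D,A\ge0$,
\begin{equation}\label{eq:square}
([Q-D]^++A)^2\le Q^2+2Q(A-D)+A^2+D^2 .
\end{equation}
Second, under any feasible policy,
\begin{equation}\label{eq:starve}
\text{WD $i$ never harvests}\ \Longrightarrow\ \E D_i(t)\to0 .
\end{equation}
Indeed, $\sum_tE^S_i(t)\le B_i(0)$ forces $E^S_i(t)\to0$.
Since $D_i$ is at most a constant times $(E^S_i)^{1/3}+E^S_i$, bounded convergence gives~\eqref{eq:starve}.

\subsection{Problem Formulation}
The average energy and backlog of a policy are
\begin{align*}
\Eb&=\limsup_{T\to\infty}\frac1T\sum_{t<T}\E\{E(t)\},\\
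\Qb&=\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_i\E\{Q_i(t)\}.
\end{align*}
A policy is \emph{stable} if $\Qb<\infty$.
Let $\Eb^*$ be the infimum of $\Eb$ over feasible stable policies.
As in~\cite{he2026}, we assume a \emph{margin} $\zeta>0$: some feasible policy is stable when the arrival rates are $\lambda_i+\zeta$.
Put $P^{T,\max}=\max_jP_j^{T,\max}$ and
\begin{align*}
E_0&=P^{T,\max}\Delta t+\textstyle\sum_i\eta\phi_i\lambda_i,\\
E_\zeta&=P^{T,\max}\Delta t+\textstyle\sum_i\eta\phi_i(\lambda_i+\zeta).
\end{align*}

Theorem~2 of~\cite{he2026} claims that, for $V>0$, RA satisfies
\begin{align}
\Eb&\le\Eb^*+(C_1+C_2)/V,\label{eq:claimE}\\
\Qb&\le(C_1+C_2+VE_0)/\zeta.\label{eq:claimQ}
\end{align}
Here $C_1$ is a finite drift constant, which does not involve $V$, and
\[
C_2=(K-V)P^{T,\max}\Delta t,\quad K=\textstyle\sum_iB_i^{\max}\mu_ih_i^{D,\max},
\]
where $h_i^{D,\max}$ bounds the downlink gains of WD $i$.

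\section{Counterexamples to the Stated Trade-Off}\label{sec:counter}
We need only two rules from the definition of RA~\cite[Section~IV-C]{he2026}.
First, AP $j$ performs WPT only if
\begin{equation}\label{eq:ruleT}
V<\textstyle\sum_iB^-_i(t)\mu_ih^D_{ij}(t).
\end{equation}
Second, a WD that does not offload uses the frequency
\begin{equation}\label{eq:rulef}
f_i(t)=\min\bigg\{f_i^{\max},\sqrt[3]{\frac{B_i(t)}{\kappa_i\Delta t}},\sqrt{\frac{Q_i(t)}{3\kappa_i\phi_iB^-_i(t)}}\bigg\},
\end{equation}
where the last term is omitted if $B_i^-(t)=0$.

\subsection{Failure for Large $V$}
\begin{proposition}\label{prop:large}
If $V\ge K$ and some $\lambda_i>0$, then RA has $\Eb=0$ and $\Qb=\infty$, so~\eqref{eq:claimQ} fails.
If $\Eb^*<P^{T,\max}\Delta t$, then~\eqref{eq:claimE} fails for all sufficiently large $V$.
\end{proposition}
\begin{IEEEproof}
For $V\ge K$, condition~\eqref{eq:ruleT} never holds.
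By~\eqref{eq:starve}, $\Eb=0$ and $\E Q_i(T)\ge\lambda_iT-o(T)$.
As $V\to\infty$, the right side of~\eqref{eq:claimE} tends to $\Eb^*-P^{T,\max}\Delta t$, while the left side is nonnegative.
\end{IEEEproof}

The same argument gives $\Eb\le K(\sup E)/V$ for every $V$.
Thus RA does satisfy an $\mathcal{O}(1/V)$ energy bound, but only because it stops charging.
The backlog bound fails for a further reason.

\subsection{Failure for Every $V$}
Take $N=M=1$, drop the indices, and set
\begin{gather*}
\Delta t=\kappa=\phi=f^{\max}=1,\quad \mu=1/2,\quad P^{T,\max}=4,\\
h^U(t)=0,\quad h^D(t)=g(t)/2,\quad A(t)=1/3,
\end{gather*}
where the $g(t)$ are independent Bernoulli variables of mean $1/4$.
Serving $D\le1$ bits in a slot costs $D^3$ units of energy.
Charging at full power for a slot delivers $g(t)$ units.
Call slot $t$ \emph{good} if $g(t)=1$.

\begin{theorem}\label{thm:counter}
For every capacity $B^{\max}=b\ge2$, this network has margin $\zeta=1/15$ and $\Eb^*\le1/2$.
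Nevertheless, RA has $\Qb=\infty$ for every $V>0$ and every initial state.
\end{theorem}
\begin{IEEEproof}
\textbf{Step 1: A Stable Policy.}
Divide time into frames of eight slots.
Charge in the first good slot of each frame, if there is one.
Spend that unit during the next frame by running at $f=1/2$, and otherwise stay idle.
This needs storage for at most two units, and it costs the AP at most $1/2$ per slot on average.

For $k\ge1$, the service $S_k\in\{0,4\}$ offered in frame $k$ has mean $4(1-(3/4)^8)>3.5$.
It depends only on the channels in frame $k-1$, so it is independent of the backlog $q_k$ at the start of frame $k$.
With constant arrivals of at most $2/5$ per slot, $q_{k+1}\le[q_k-S_k]^++3.2$.
By~\eqref{eq:square},
\[
\E q_{k+1}^2\le\E q_k^2-0.6\,\E q_k+27 .
\]
Summing over $k$ proves stability, and $2/5-1/3=1/15$.

\textbf{Step 2: Instability of RA.}
RA never offloads, since $h^U=0$.
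Let $X(t)=Q(t)-\lceil B(t)\rceil$.
If $X(t)\ge3b$, rule~\eqref{eq:rulef} spends $\min\{B(t),1\}$.
When $B(t)>0$, this serves at most one bit and lowers $\lceil B(t)\rceil$ by one.
When $B(t)=0$, it serves nothing.
Harvesting raises the rounded battery level by at most $g(t)$.
Hence
\begin{equation}\label{eq:walk}
X(t)\ge3b\ \Longrightarrow\ X(t+1)\ge X(t)+\tfrac13-g(t).
\end{equation}
The random walk with steps $1/3-g(t)$ has mean step $1/12$.
By the strong law of large numbers, there is $a\ge0$ such that, started at zero, it never falls below $-a$ with probability at least $1/2$.

Choose $n$ with $n/3-n^{2/3}b^{1/3}-\lceil b\rceil\ge3b+a$.
If none of the first $n$ slots is good, at most $b$ units are spent in them.
By H\"older's inequality, at most $n^{2/3}b^{1/3}$ bits are then served, so $X(n)\ge3b+a$.
Therefore, with probability at least $(3/4)^n/2$, implication~\eqref{eq:walk} applies at all $t\ge n$ and $\liminf_t Q(t)/t\ge1/12$.
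By Fatou's lemma, $\E Q(t)$ grows linearly.
\end{IEEEproof}

In this network RA solves its per-slot problem exactly, so the cause is the choice of weights.
The energy weight $B^-_i(t)$ is bounded and the data weight $Q_i(t)$ is not.
A long queue therefore makes energy look free.

\section{A Modified Online Algorithm and Its Trade-Off}\label{sec:alg}
\subsection{Online Scheduling with Lyapunov Optimization}
Fix a parameter $\theta\ge G$.
For each WD and slot, define
\begin{align*}
R_i&=\sqrt{Q_i^2+\theta^2},\qquad z_i=B^-_i/\theta,\\
Y_i&=R_i+\theta(\cosh z_i-1).
\end{align*}
Our Lyapunov function is $L=\frac12\sum_iY_i^2$.
Its partial derivatives in $Q_i$ and $B_i^-$ are the data and energy weights
\begin{equation}\label{eq:weights}
w_i=Y_iQ_i/R_i,\qquad p_i=Y_i\sinh z_i .
\end{equation}
As $\theta\to\infty$, they tend to the weights $Q_i$ and $B^-_i$ of RA.
For finite $\theta$, both scale with the backlog.

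Since $Y_i\ge R_i\ge\max\{Q_i,\theta\}$, we have
\begin{equation}\label{eq:wY}
Q_i\le w_i\le Y_i,\qquad Y_i\ge\theta\cosh z_i .
\end{equation}
The inequality $\cosh z\le1+\sinh z$ for $z\ge0$ gives both $Y_i\le\theta+w_i+p_i$ and $Y_i\cosh z_i\le Y_i+p_i$.
Hence
\begin{equation}\label{eq:Ycosh}
Y_i\cosh z_i\le\theta+w_i+2p_i .
\end{equation}

For an action $x\in\X$, the per-slot objective is
\[
F(x)=VE+\textstyle\sum_i\big[w_i(\lambda_i-D_i)+p_iU_i\big].
\]
Let $\E_t$ denote expectation given the history before $\bm h(t)$ is observed, and put
\[
\Delta_VL(t)=\E_t\{L(t+1)-L(t)+VE(t)\}.
\]

\begin{lemma}\label{lem:drift}
Let $C=13NG^2$.
Under any feasible policy with actions $x(t)$,
\[
\Delta_VL(t)\le C+\E_tF(x(t))+\frac{13G^2}{\theta}\sum_i(w_i+2p_i).
\]
\end{lemma}
\begin{IEEEproof}
Fix a WD, drop its index, and mark values in slot $t+1$ by primes.
Concavity of the square root and~\eqref{eq:square} give
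\[
R'-R\le\frac{Q'^2-Q^2}{2R}\le\frac QR(A-D)+\frac{A^2+D^2}{2\theta}.
\]
By~\eqref{eq:B}, $\cosh z'\le\cosh(z+y)$ with $y=U/\theta\in[-1,1]$.
Since $e^{\pm y}\le1\pm y+y^2$,
\[
\theta(\cosh z'-\cosh z)\le U\sinh z+\frac{U^2}{\theta}\cosh z .
\]
Also, $|R'-R|\le\max\{A,D\}$, and the mean value theorem gives
\[
\theta|\cosh z'-\cosh z|\le|U|\sinh(z+1)\le3|U|\cosh z .
\]
Thus $\frac12(Y'-Y)^2\le A^2+D^2+9U^2\cosh^2z$.

Put $k=(Y/\theta)\cosh z$.
By~\eqref{eq:wY}, each of $1$, $Y/\theta$, and $\cosh^2z$ is at most $k$.
Therefore
\begin{align*}
\tfrac12(Y'^2-Y^2)&=Y(Y'-Y)+\tfrac12(Y'-Y)^2\\
&\le w(A-D)+pU\\
&\quad+k\big[\tfrac32(A^2+D^2)+10U^2\big].
\end{align*}
By~\eqref{eq:G}, the bracket has conditional mean at most $13G^2$.
By~\eqref{eq:Ycosh}, $k\le1+(w+2p)/\theta$.
Summing over the WDs and adding $VE(t)$ proves the lemma.
\end{IEEEproof}

\subsection{Algorithm Design}
Call WD $i$ \emph{low} if $B_i(t)<G$.
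Call it \emph{idle} if $f_i=P^O_i=\tau^O_i=0$.
An idle WD still harvests.

\medskip\noindent\textbf{Modified scheduler.}
\emph{In each slot, minimize $F$ with the weights~\eqref{eq:weights} over the actions in $\X$ that keep all low WDs idle.}\medskip

Energy causality holds because no WD can spend more than $G$.
The rates $\lambda_i$ need not be known, since they only add a constant to $F$.

The minimizer can be computed by the assignment method of~\cite{he2026}, although the analysis does not depend on this.
For fixed associations and powers, $F$ is affine in the durations, which range over one simplex per AP.
So some minimizer gives each AP's whole slot to WPT, to one WD, or to nothing.
Since $F$ is affine in the WPT power, any charging can use full power.
Each frequency, and the offloading power of each WD--AP pair, is found by a separate scalar minimization.
For each of the $M+1$ choices of charging AP, including none, it remains to match WDs to the other APs.
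The Hungarian algorithm~\cite{kuhn1955} does this in polynomial time, and we keep the best of the $M+1$ results.

\subsection{Performance Analysis}
For arbitrary fixed weights $\bm w,\bm p\ge0$, define the dual function
\[
d(\bm w,\bm p)=\E_{\bm h}\Big\{\min_{x\in\X}F(x)\Big\}.
\]
Let $H$ be the smallest mean harvest of a WD when a uniformly random AP charges at full power for a whole slot.
Then $H\le G$.
Also $H>0$, since otherwise some WD never harvests and~\eqref{eq:starve} contradicts the margin.
With $\lambda_{\max}=\max_i\lambda_i$, put
\[
\varepsilon=\frac{\zeta H}{\zeta+\lambda_{\max}+H},\qquad
\theta_0=\frac{27G^2}{\varepsilon}\ge G .
\]

\begin{lemma}\label{lem:dual}
For all $\bm w,\bm p\ge0$,
\begin{align}
d(\bm w,\bm p)&\le V\Eb^*,\label{eq:d1}\\
d(\bm w,\bm p)&\le VE_\zeta-\zeta\textstyle\sum_iw_i,\label{eq:d2}\\
d(\bm w,\bm p)&\le VE_\zeta-\varepsilon\textstyle\sum_i(w_i+p_i).\label{eq:d3}
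\end{align}
\end{lemma}
\begin{IEEEproof}
Keep the weights fixed and run any feasible stable policy.
Its actions lie in $\X$, so $d\le\E F(x(t))$ in every slot.
By~\eqref{eq:Q} and~\eqref{eq:B},
\[
\sum_{t<T}(A_i(t)-D_i(t))\le Q_i(T),\quad \sum_{t<T}U_i(t)\le B_i^{\max}.
\]
Averaging over $t<T$ gives
\[
d\le\frac VT\sum_{t<T}\E\{E(t)\}+\frac1T\sum_i\big(w_i\E Q_i(T)+p_iB_i^{\max}\big).
\]
By stability, $\sum_i\E Q_i(T)$ is bounded along a subsequence.
Hence $d\le V\Eb$, and taking the infimum proves~\eqref{eq:d1}.

Next, take a feasible policy that is stable at the rates $\lambda_i+\zeta$.
Shorten its offloading durations so that $D^O_i(t)$ becomes $\min\{D^O_i(t),Q_i(t)\}$.
This changes no backlog and lowers no battery level.
Now $\sum_{t<T}D^O_i(t)\le Q_i(0)+\sum_{t<T}A_i(t)$, so the policy has $\Eb\le E_\zeta$.
The same averaging, with $\lambda_i=\E A_i(t)-\zeta$, proves~\eqref{eq:d2}.

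Finally, idling all WDs while a uniformly random AP charges shows that
\[
d\le VE_\zeta+\lambda_{\max}\textstyle\sum_iw_i-H\sum_ip_i .
\]
Adding $\varepsilon/H$ times this inequality to $1-\varepsilon/H$ times~\eqref{eq:d2} gives~\eqref{eq:d3}.
\end{IEEEproof}

We can now prove the corrected theorem.

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:model}, let $\theta>\theta_0$, put $s=\theta_0/\theta$, and suppose that
\begin{equation}\label{eq:battery}
B_i^{\max}\ge G+\theta\ln(3\theta/G)\quad\text{for all }i.
\end{equation}
Then, for every $V>0$, the modified scheduler is feasible and satisfies
\[
\Eb\le\Eb^*+\frac CV+sE_\zeta,\qquad
\Qb\le\frac{C+VE_\zeta}{(1-s)\zeta},
\]
where $C=13NG^2$.
\end{theorem}
\begin{IEEEproof}
By~\eqref{eq:battery}, a low WD has $z_i\ge\ln(3\theta/G)$.
Since $\theta\ge G$, this gives $\sinh z_i\ge\theta/G$, and so $w_i\le Y_i\le Gp_i/\theta$.

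Take a minimizer of $F$ over all of $\X$ and make its low WDs idle.
This increases neither $E$ nor any $U_i$.
It reduces $D_i$ only at low WDs, and by at most $G$.
The resulting action is available to the scheduler, so
\[
F(x(t))\le\min_{x\in\X}F(x)+\frac{G^2}{\theta}\sum_ip_i .
\]
The weights are determined by the past, and $\bm h(t)$ is independent of the past.
Hence Lemma~\ref{lem:drift} and the identity $27G^2/\theta=s\varepsilon$ give
\[
\Delta_VL(t)\le C+d(\bm w,\bm p)+s\varepsilon\textstyle\sum_i(w_i+p_i).
\]
Write $d=sd+(1-s)d$ and apply~\eqref{eq:d3} to the first part.
The last sum cancels, leaving
\[
\Delta_VL(t)\le C+sVE_\zeta+(1-s)\,d(\bm w,\bm p).
\]
Applying~\eqref{eq:d1}, or~\eqref{eq:d2} with $w_i\ge Q_i$, yields respectively
\begin{align*}
\Delta_VL(t)&\le C+sVE_\zeta+V\Eb^*,\\
\Delta_VL(t)&\le C+VE_\zeta-(1-s)\zeta\textstyle\sum_iQ_i(t).
\end{align*}
Each $\E L(t)$ is finite, because the arrivals have finite second moments and the deficits are bounded.
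Take expectations, sum over $t<T$, and divide by $T$.
Since $L(T)\ge0$ and $E(t)\ge0$, letting $T\to\infty$ proves both bounds.
\end{IEEEproof}

Condition~\eqref{eq:battery} does not involve $V$.
Moreover, a margin $\zeta$ remains valid when the batteries are enlarged, so the same $\theta_0$ and $E_\zeta$ can be kept.
For large $b=\min_iB_i^{\max}$, we can thus take $\theta$ of order $b/\log b$, which gives $s=\mathcal{O}((\log b)/b)$.
Letting the batteries grow with $V$ recovers the form of~\eqref{eq:claimE} and~\eqref{eq:claimQ}.

\begin{corollary}
Under the assumptions of Section~\ref{sec:model}, let $V>0$ and $\theta=\max\{V,2\theta_0\}$, and suppose that~\eqref{eq:battery} holds.
Run the modified scheduler with $VE_0/(2E_\zeta)$ in place of $V$.
Then
\[
\Eb\le\Eb^*+\frac{C'}V,\qquad \Qb\le\frac{C'+VE_0}{\zeta},
\]
where $C'=(2C/E_0+\theta_0)E_\zeta$ is independent of $V$.
\end{corollary}
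\begin{IEEEproof}
Apply Theorem~\ref{thm:main}, using $s\le\min\{1/2,\theta_0/V\}$ and $2C\le C'$.
\end{IEEEproof}

Lemma~\ref{lem:dual} also shows which premise the original argument lacks.
Suppose a scheduler uses the weights $(\bm Q,\bm B^-)$ and always comes within a constant $c\ge0$ of the minimum of $F$ over \emph{all} of $\X$.
For $L=\frac12\sum_i[Q_i^2+(B_i^-)^2]$, relations~\eqref{eq:B}--\eqref{eq:square} give
\[
\Delta_VL(t)\le\tfrac32NG^2+c+d(\bm Q,\bm B^-).
\]
Then~\eqref{eq:d1}, \eqref{eq:d2}, and summation prove~\eqref{eq:claimE} and~\eqref{eq:claimQ}, with $\frac32NG^2+c$ in place of $C_1+C_2$ and $E_\zeta$ in place of $E_0$.
However, \cite[Lemma~2]{he2026} compares RA only with actions that the current batteries can afford.
By Theorem~\ref{thm:counter}, no such $c$ exists for RA in general.

\section{Conclusion}\label{sec:conclusion}
This paper showed that the energy--latency theorem of~\cite{he2026} is false as stated.
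For a modified scheduler with sufficiently large batteries, we proved a corrected trade-off from one drift estimate and weak duality.
Under the stated statistical assumptions, a capacity independent of $V$ suffices for stability, and a capacity of order $V\log V$ suffices for an $\mathcal{O}(1/V)$ energy gap.
We have not determined whether some other online scheduler attains that gap with $\mathcal{O}(V)$ backlog at every fixed capacity.

\end{document}
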